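\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\Gc}{\mathcal G_c}
\newcommand{\op}{{\rm op}}
\title{Extensively many non-Gaussian gates are necessary for optimal tomography of mixed fermionic Gaussian states}
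\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much interaction a detector needs in order to learn a non-interacting fermionic state at the optimal rate. Allow it unlimited quantum memory, Gaussian unitaries across all copies, intermediate occupation measurements and feedforward. If it learns mixed Gaussian states on $m$ modes to trace distance $\epsilon\le1/3600$ from $N$ copies and $t$ non-Gaussian fermionic gates, then $N+t=\Omega(m^3/\epsilon^2)$. Free-fermion detectors thus do no better than the single-copy rate, and the collective rate $N=O(m^2/\epsilon^2)$ requires $\Omega(1)$ non-Gaussian gates for every input mode. At a fixed distance from the pure boundary this is tight up to logarithms: we give a sample-optimal circuit of size $\tilde O(m^3/\epsilon^2)$, nearly linear in its input. The obstruction is not visible in the effects of the measurement. A POVM made entirely of pure Gaussian states learns every Gaussian state from $\tilde O(m^2/\epsilon^2)$ copies; it follows that some such POVMs on $n$ modes need $\Omega(n/\log n)$ non-Gaussian gates, even approximately.
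\end{abstract}

\section{Introduction and main result}\label{sec:intro}

A fermionic Gaussian state on $m$ modes can be learned to trace distance $\epsilon$ from $\Theta(m^2/\epsilon^2)$ copies, by results of Walter and Witteveen \cite{WW25} and of Chen, Fanizza, Girardi, Lami, Mele, Walter and Witteveen \cite{CFG26}. Rubin \cite[Thm.~1.1]{Rub26a} showed that mixed states need $\Omega(m^3/\epsilon^2)$ copies if the copies are measured separately. He later matched this bound using mode rotations and occupation readout \cite[Thm.~2.2]{Rub26c}. For blocks of $k$ copies, and states at a fixed distance from the pure boundary, he obtained the rate $\Theta(\max\{m^3/k,m^2\}/\epsilon^2)$ \cite{Rub26b,Rub26c}.

These lower bounds all restrict how many copies the detector may entangle. But entanglement is cheap for free fermions: beam splitters entangle any number of copies, and intermediate measurements with feedforward stay within fermionic linear optics \cite{TD02}. What such a device lacks is interactions. We therefore ask \emph{how many interacting gates it takes to learn a non-interacting state optimally}. To our knowledge it was not known that even one is needed. Chen, Gong, Ye and Zhang \cite{CGYZ26} remark that separations between Gaussian and non-Gaussian measurements have hardly been studied for fermions.

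A \emph{protocol} holds the $mN$ modes of $N$ copies and any finite number of ancilla modes, initially empty. It performs finitely many steps, each chosen as a function of a random seed and all earlier outcomes, and each of one of three kinds:
\begin{enumerate}
\item[(G)] a Gaussian unitary on all the modes it holds, at cost $0$;
\item[(M)] a projective measurement of the occupation of one mode, at cost $0$;
\item[(I)] an arbitrary fermionic instrument on $k$ modes, at cost $k$.
\end{enumerate}
In (I) each Kraus operator is an even or an odd polynomial in the $2k$ Majorana operators of the chosen modes. A protocol has \emph{cost $t$} if its expected total cost is at most $t$ on every admissible input, and is \emph{free} if $t=0$. Thus a controlled-phase gate between any two modes costs $2$, and a magic state on $k$ modes costs $k$. We write $T$ for the trace distance, and $\Gc$ for the Gaussian states whose covariance matrix has operator norm at most $1-c$. The notation $\tilde O$ suppresses polylogarithmic factors.

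\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/3600$. Suppose that a protocol of cost $t$, given $N$ copies of any Gaussian state $\rho$ on $m$ modes, outputs with probability at least $2/3$ a density matrix $\hat\rho$ with $T(\hat\rho,\rho)\le\epsilon$. Then
\begin{equation}\label{eq:main}
\big(\sqrt N+5\sqrt t\,\big)^2>\frac{m^3}{8{,}553{,}600\,\epsilon^2}.
\end{equation}
In particular $N+t=\Omega(m^3/\epsilon^2)$. The same holds under the promise $\rho\in\Gc$ for any $c\le0.9$.
\end{theorem}

\begin{theorem}[a circuit of nearly linear size]\label{thm:upper}
Let $0<\delta\le1$. A circuit of $\tilde O(m^3/\delta^2)$ gates, each acting on at most four modes, estimates the covariance matrix of any Gaussian state to Frobenius error $\delta$ from $O(m^2/\delta^2)$ copies, with probability at least $2/3$. Consequently, for $0<c,\epsilon\le1$, the class $\Gc$ is learned to trace distance $\epsilon$ with $O(m^2/(c\epsilon^2))$ copies and $\tilde O(m^3/(c\epsilon^2))$ such gates.
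\end{theorem}

\begin{corollary}\label{cor:cost}
For large $m$ and $\epsilon\le1/3600$, the least cost of learning all Gaussian states from $O(m^2/\epsilon^2)$ copies is $\Theta(m^3/\epsilon^2)$. On $\Gc$, for fixed $0<c\le0.9$, the least number of non-Gaussian four-mode gates that achieves this copy count is $m^3/\epsilon^2$ up to polylogarithmic factors.
\end{corollary}

For the first upper bound in the corollary, perform the measurement of \cite[Thm.~4.2]{CFG26} as a single step (I) on $mN$ modes. Its effects may be taken even, because the input commutes with parity.

\paragraph{Results and uses.}
There is no gradual trade between copies and interactions (Table~\ref{tab:rates}). Until the cost reaches the order $m^3/\epsilon^2$, a detector needs as many copies, up to a constant, as one with neither interactions nor memory. On $\Gc$, polylogarithmically many gates per input mode then remove the whole factor $m$. A third result, Theorem~\ref{thm:effects}, shows that a nearly optimal measurement can have only pure Gaussian states as its effects. The interactions are therefore needed to carry the measurement out, although no non-Gaussianity need remain at the end.

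\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Detector & States & Copies & Source\\
\midrule
Single-copy, arbitrary POVMs & all Gaussian & $\Theta(m^3/\epsilon^2)$ & \cite{Rub26a,Rub26c}\\
Collective, cost $o(m^3/\epsilon^2)$ & all Gaussian, or $\Gc$ & $\Theta(m^3/\epsilon^2)$ & Theorem~\ref{thm:main}\\
Collective, $\tilde O(m^3/\epsilon^2)$ gates & $\Gc$ & $O(m^2/\epsilon^2)$ & Theorem~\ref{thm:upper}\\
Collective, Gaussian effects & all Gaussian & $\tilde O(m^2/\epsilon^2)$ & Theorem~\ref{thm:effects}\\
Collective, unrestricted & all Gaussian & $\Theta(m^2/\epsilon^2)$ & \cite{WW25,CFG26}\\
\bottomrule
\end{tabular}
\caption{Rates for large $m$, $\epsilon\le1/3600$ and fixed $0<c\le0.9$. The upper bounds in the second row come from the free single-copy protocols of \cite[Thm.~7.6]{Rub26a} and \cite[Thm.~2.2]{Rub26c}.}
\label{tab:rates}
\end{table}

\paragraph{Mechanism and credit.}
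As in \cite{Rub26a}, we bound the trace of the Fisher information near the maximally mixed state. The score formula, the metric comparison and the van Trees step are taken from that paper. The new ingredient is the budget $m(\sqrt N+5\sqrt t)^2$ of Proposition~\ref{prop:fisher}, proved in three steps.
\begin{enumerate}
\item[(i)] We purify the copies. Conditioned on the outcomes so far, the covariance matrix of the purifying system is a martingale of total variance at most $mN$.
\item[(ii)] Its increments are close to rank two: their squared distances from rank two sum to at most $2t$ in expectation.
\item[(iii)] The Fisher trace is controlled by a quadratic form in the increments. This form has size $1$ on matrices of rank two and size $O(m)$ in general.
\end{enumerate}
Step (ii) uses the fermionic antiflatness \cite{SST26}, whose strong monotonicity is due to Leone and Bittel \cite{LB26} and, independently, Tarabunga et al.\ \cite{TJM26}. We follow the calculation of \cite{LB26} and keep a remainder term. Step (iii) uses the compression of doped Gaussian states of Mele and Herasymenko \cite{MH25} and the monotonicity of the Gaussian nullity \cite{TST26}.

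The measurement behind Theorem~\ref{thm:upper} is a joint pointer measurement in the manner of Arthurs and Kelly \cite{AK65}. Its Fourier readout is as in gradient-based estimation of expectation values \cite{HWM22}, though we use only copies of the state. The nearly linear size comes from combining known subroutines \cite{BKS18,GSLW19,BBG13} so that all particles read the pointers at once. For pure Gaussian states, a sample-optimal circuit of polynomial size is given in \cite{PGM26}.

\paragraph{What is claimed and what is not.}
The cost counts fermionic modes. A qubit gate that violates parity, such as a Hadamard gate in the middle of a Jordan--Wigner chain, is not a few-mode operation and is not covered. Theorem~\ref{thm:main} does not contain the single-copy bound of \cite{Rub26a}, since an arbitrary single-copy POVM costs $m$; together they show that entanglement and interactions are separately necessary. The circuit of Theorem~\ref{thm:upper} is not geometrically local, and its trace-distance guarantee is restricted to $\Gc$.

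\section{Setting and normalisation}\label{sec:setting}

On $n$ modes, let $c_1,\dots,c_{2n}$ be the Majorana operators and $a_u=(c_{2u-1}+ic_{2u})/2$ the annihilation operators. For $z\in\C^{2n}$ put $c(z)=\sum_\alpha z_\alpha c_\alpha$. The covariance matrix of a state has entries $\Gamma_{\alpha\beta}=\langle ic_\alpha c_\beta\rangle$ for $\alpha\ne\beta$. It is real and antisymmetric, and $\|\Gamma\|_\op\le1$. For a real antisymmetric matrix $Y$ put
\[
\|Y\|_2^2=\sum_{\alpha<\beta}Y_{\alpha\beta}^2=\tfrac12\|Y\|_F^2,\qquad d(Y)^2=\|Y\|_2^2-\|Y\|_\op^2 .
\]
The nonzero singular values of $Y$ come in equal pairs. Hence $\|Y\|_2\le\frac12\|Y\|_1$, where $\|\cdot\|_1$ is the trace norm, with equality in rank two. Also $d(Y)$ is the $\|\cdot\|_2$-distance from $Y$ to the antisymmetric matrices of rank at most two. In particular $d$ does not increase on passing to a principal submatrix.

For real antisymmetric $X$ let $L_X=\sum_{\alpha<\beta}X_{\alpha\beta}\,ic_\alpha c_\beta$. In a Gaussian state $\omega$ with covariance $\Gamma$, Wick's theorem gives
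\begin{equation}\label{eq:wick}
\Var_\omega(L_X)=\tfrac12\|X\|_F^2-\tfrac12\Tr(X\Gamma X\Gamma)\le\|X\|_F^2 .
\end{equation}
For a pure state $\psi$ of definite parity, the \emph{antiflatness} and the \emph{nullity} are
\[
\A(\psi)=n-\|\Gamma(\psi)\|_2^2\ge0,\qquad \nu(\psi)=n-\dim\{z\in\C^{2n}:c(z)\psi=0\}.
\]
Two operators $c(z)$ that annihilate $\psi$ anticommute, since their anticommutator is a scalar. An orthonormal basis of annihilators therefore defines $n-\nu$ empty modes. After an orthogonal change of Majoranas,
\begin{equation}\label{eq:compress}
\psi=\chi\otimes|0\rangle^{\otimes(n-\nu)},\qquad\chi\text{ a state of definite parity on $\nu=\nu(\psi)$ modes.}
\end{equation}
If $\nu(\psi)=0$ then $\psi$ is Gaussian and $\A(\psi)=0$.

We use the family of \cite{Rub26a}. Let $j$ run over the $p=m(2m-1)$ pairs $a<b$ in $\{1,\dots,2m\}$. Put $B_j=ic_ac_b$, and $\rho_\theta\propto\exp(\sum_j\theta_jB_j)$ for $\theta\in\R^p$. Let $r_0=1/(10\sqrt3)$. For $\|\theta\|_2\le r_0$ the covariance of $\rho_\theta$ has operator norm at most $\tanh r_0<0.1$. We import two facts.
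\begin{enumerate}
\item[(F1)] \cite[Lemmas~3.2 and~3.3]{Rub26a} If $\|\theta\|_2\le r$, then $\rho_\theta^{-1/2}(\partial_j\rho_\theta)\rho_\theta^{-1/2}=\sum_l\mathcal T_{lj}B_l-\mu_jI$. Here the $\mu_j$ are scalars and $\mathcal T$ is a real matrix with $\|\mathcal T\|_\op\le C_r:=\sinh(2r)/(2r)$. Note that $C_0=1$ and $C_{r_0}^2<2$.
\item[(F2)] \cite[Prop.~5.4]{Rub26a} If $\|\theta\|_2,\|\phi\|_2\le r_0$, then $T(\rho_\theta,\rho_\phi)\ge\|\theta-\phi\|_2/(4\sqrt3)$.
\end{enumerate}
The state $\varrho=\rho_\theta^{\otimes N}$ is Gaussian on $mN$ modes. We index its Majoranas by $\alpha=(a,s)$, where $s$ labels the copy. The sum of $B_j$ over the copies is $L_{X_j}$, with
\begin{equation}\label{eq:Xj}
X_j=(e_ae_b^T-e_be_a^T)\otimes I_N,\qquad\|X_j\|_F^2=2N,\qquad\sum_jX_j^TX_j=(2m-1)I .
\end{equation}

\section{Adaptive protocols seen from a reference system}\label{sec:reference}

Fix $\theta$ and a protocol. Recording more can only increase the Fisher information, so we assume that each outcome of each instrument has a single Kraus operator. The seed is included in the transcript $x$, and sums over continuous outcomes are read as integrals. Let $\{M_x\}$ be the resulting POVM on the input, and put
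\[
q(x)=\Tr(\varrho M_x),\qquad b_j(x)=\Tr\big(\varrho^{1/2}M_x\varrho^{1/2}L_{X_j}\big)/q(x).
\]
Applying (F1) to each copy shows that the score $\nabla_\theta\log q(x)$ is $\mathcal T^Tb(x)-N\mu$. It has mean zero, so it equals $\mathcal T^T(b-\E b)$. The Fisher matrix $I(\theta)$ of the transcript therefore satisfies
\begin{equation}\label{eq:score}
\tr I(\theta)\le C_r^2\sum_j\Var(b_j)\qquad(\|\theta\|_2\le r).
\end{equation}

\begin{lemma}[reference system]\label{lem:ref}
One can adjoin $mN$ reference modes, never touched by the protocol, so that the initial state $\psi_0$ of all modes is pure and Gaussian and the following holds. If $\tilde L_j$ is the operator $L_{X_j}$ formed from the reference Majoranas, then its expectation in the final state, conditioned on the transcript $x$, is $-b_j(x)$.
\end{lemma}

\begin{proof}
Take the Hilbert--Schmidt space of linear maps $Y$ from the Fock space of the input to the Fock space of input and ancillas. Let $P$ and $P'$ be the parity operators of these two spaces. The Majoranas held by the protocol act by left multiplication, and we define $\tilde c_\alpha Y=iP'YPc_\alpha$. These operators are unitary, anticommute with the left Majoranas, and satisfy $\tilde c_\alpha\tilde c_\beta Y=Yc_\beta c_\alpha$. They are thus the Majoranas of $mN$ further modes, and by dimension the space is the Fock space of all the modes.

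Let $\psi_0=\iota\varrho^{1/2}$, where $\iota$ appends the empty ancillas. Since $\varrho$ is even, $\tilde c_\alpha\psi_0=i(\varrho^{1/2}c_\alpha\varrho^{-1/2})\psi_0$, and the operator in parentheses is linear in the input Majoranas. This gives $2mN$ independent annihilators of $\psi_0$, and each ancilla gives one more. So $\psi_0$ is pure Gaussian. Finally, the unnormalised final state $Y$ has $Y^\dagger Y=\varrho^{1/2}M_x\varrho^{1/2}$, and $\tilde L_jY=-YL_{X_j}$.
\end{proof}

Conditioned on the history, the state of all modes stays pure and of definite parity. The next lemma says that a change of the reference covariance beyond rank two is paid for in antiflatness.

\begin{lemma}[one step]\label{lem:step}
Let a step of cost $k\ge0$ take $\psi$ to the random state $\psi'$, and let $\Delta$ be the resulting change in the covariance matrix of the reference. Then
\[
\E\Delta=0,\qquad\E\,d(\Delta)^2\le\A(\psi)-\E\A(\psi')+2k,\qquad\nu(\psi')\le\nu(\psi)+2k .
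\]
\end{lemma}

\begin{proof}
An even operator on untouched modes commutes with every Kraus operator, so its expectation is preserved on average. This gives $\E\Delta=0$. A step (G) has $\Delta=0$ and preserves $\A$ and $\nu$. For the other steps, let $\Gamma_\circ$ be the covariance of all untouched modes and $\Delta_\circ$ its change. Then $\E\Delta_\circ=0$ and $d(\Delta)\le d(\Delta_\circ)$.

\emph{Step (I).} Each row of $\Gamma(\psi)$ has length at most one, so $\|\Gamma(\psi)\|_2^2\le\|\Gamma_\circ\|_2^2+2k$. On the other hand, $\E\|\Gamma(\psi')\|_2^2\ge\|\Gamma_\circ\|_2^2+\E\|\Delta_\circ\|_2^2$. Subtracting gives the second claim. The annihilators of $\psi$ that involve none of the $2k$ touched Majoranas form a subspace of codimension at most $2k$. They commute or anticommute with the Kraus operator, so they annihilate $\psi'$.

\emph{Step (M), antiflatness.} Order the measured mode last and write
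\[
\psi=\sqrt{p_0}\,\phi_0\otimes|0\rangle+\sqrt{p_1}\,\phi_1\otimes|1\rangle .
\]
We may assume $p_0p_1>0$. Put $D=(\Gamma(\phi_0)-\Gamma(\phi_1))/2$ and $w_\alpha=\langle\phi_0|c_\alpha|\phi_1\rangle$ for $\alpha\le2n-2$. The two outcomes give $\Delta_\circ=2p_1D$ and $\Delta_\circ=-2p_0D$. Hence
\[
\E\|\Delta_\circ\|_2^2=4p_0p_1\|D\|_2^2,\qquad\E\,d(\Delta_\circ)^2=4p_0p_1\big(\|D\|_2^2-\|D\|_\op^2\big).
\]
Before the measurement, $\Gamma_{2n-1,2n}^2=1-4p_0p_1$ and $\Gamma_{\alpha,2n-1}^2+\Gamma_{\alpha,2n}^2=4|\langle c_\alpha a_n\rangle|^2=4p_0p_1|w_\alpha|^2$. The Jordan--Wigner string contributes only a sign here, because $\phi_1$ has definite parity. After the measurement these quantities are $1$ and $0$. Therefore
\[
\A(\psi)-\E\A(\psi')=4p_0p_1\big(1+\|D\|_2^2-\|w\|^2\big),
\]
and it suffices to prove $\|w\|^2\le1+\|D\|_\op^2$.

Choose real orthonormal vectors $e,f$ whose span contains $\operatorname{Re}w$ and $\operatorname{Im}w$. Put $a=(c(e)+ic(f))/2$ and $y_l=e^T\Gamma(\phi_l)f$ for $l=0,1$. The mode $a$ is occupied in $\phi_l$ with probability $(1+y_l)/2$. By Cauchy--Schwarz,
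\begin{align*}
\|w\|^2&=2|\langle\phi_0|a|\phi_1\rangle|^2+2|\langle\phi_0|a^\dagger|\phi_1\rangle|^2\\
&\le\tfrac12(1-y_0)(1+y_1)+\tfrac12(1+y_0)(1-y_1)=1-y_0y_1 .
\end{align*}
Since $-y_0y_1\le(y_0-y_1)^2/4=(e^TDf)^2\le\|D\|_\op^2$, the claim follows.

\emph{Step (M), nullity.} By symmetry suppose that the outcome is $0$, with projector $\Pi=a_na_n^\dagger$. The annihilators of $\psi$ of the form $c(z')+\beta a_n^\dagger$, with $z'$ supported on the other modes, have codimension at most one among all annihilators. Since $\Pi a_n^\dagger=0$, each gives $c(z')\Pi\psi=0$. The map to $z'$ is injective, because $a_n^\dagger\psi=0$ would force $\Pi\psi=0$. In addition $a_n$ annihilates $\Pi\psi$. So the space of annihilators does not lose dimension.
\end{proof}

Let $\Delta_1,\Delta_2,\dots$ be the successive increments of the reference covariance. Let $G_0$ and $G_*$ be its initial and final values, and $\psi_*$ the final state. Martingale increments are orthogonal, $\|G_*\|_2^2\le mN$, and $\A(\psi_0)=\nu(\psi_0)=0$. Summing Lemma~\ref{lem:step} over the steps therefore gives
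\begin{equation}\label{eq:ledger}
\sum_\ell\E\|\Delta_\ell\|_2^2\le mN,\qquad\sum_\ell\E\,d(\Delta_\ell)^2\le2t,\qquad\E\,\nu(\psi_*)\le2t .
\end{equation}

\section{The Fisher-information budget at cost \texorpdfstring{$t$}{t}}\label{sec:fisher}

Write a matrix $Y$ on $\R^{2m}\otimes\R^N$ in $2m\times2m$ blocks $Y_{ss'}$. By Lemma~\ref{lem:ref}, the vector $-b$ lists the entries of $\sum_s(G_*)_{ss}$, the partial trace over copies. This map has norm $\sqrt N$, so applying \eqref{eq:ledger} to it directly gives only a budget $O(mN+Nt)$. To replace $Nt$ by $mt$, we compute the information gained as the variance that the reference loses. This brings in the other partial trace, over modes. For antisymmetric $Y,Z$ define
\[
Q(Y,Z)=\tfrac12\sum_j\Tr(X_jYX_jZ),\qquad Q(Y)=Q(Y,Y).
\]

\begin{lemma}[remaining variance]\label{lem:var}
If a pure state $\psi$ of definite parity has reference covariance $G$, then
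\[
\sum_j\Var_\psi(\tilde L_j)\ge pN-Q(G)-4m\,\nu(\psi),
\]
with equality when $\nu(\psi)=0$.
\end{lemma}

\begin{proof}
Extend $X_j$ by zero to all modes. In \eqref{eq:compress}, replace $\chi$ by the possibly mixed Gaussian state with the same covariance. This gives a Gaussian state $\omega$ with the covariance of $\psi$. By \eqref{eq:wick} and \eqref{eq:Xj}, $\sum_j\Var_\omega(\tilde L_j)=pN-Q(G)$. If $\nu=0$ then $\omega$ is the state $\psi$.

Let $\Pi$ be the real projector onto the $2\nu$ Majorana directions of $\chi$, and put $X_j'=\Pi X_j\Pi$. In the frame of \eqref{eq:compress}, a monomial of degree at most four has the same expectation in $\psi$ and $\omega$ unless it consists of four distinct Majoranas of $\chi$. Such monomials have the same coefficients in $\tilde L_j^2$ and in $L_{X_j'}^2$. Thus
\[
\Var_\psi(\tilde L_j)-\Var_\omega(\tilde L_j)=\Var_\psi(L_{X_j'})-\Var_\omega(L_{X_j'})\ge-\|X_j'\|_F^2,
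\]
by positivity of the variance and \eqref{eq:wick}. By \eqref{eq:Xj}, $\sum_j\|X_j'\|_F^2\le\Tr(\Pi\sum_jX_j^TX_j)\le(2m-1)\,2\nu$.
\end{proof}

\begin{lemma}[the form $Q$ near rank two]\label{lem:Q}
Every antisymmetric $Y$ satisfies
\[
Q(Y)\le\big(\|Y\|_2+(1+\sqrt{2m})\,d(Y)\big)^2 .
\]
\end{lemma}

\begin{proof}
For a $2m\times2m$ matrix $M$, expanding the sum gives
\[
\sum_{a<b}(e_ae_b^T-e_be_a^T)M(e_ae_b^T-e_be_a^T)=M^T-\Tr(M)I .
\]
Since $Z_{s's}=-Z_{ss'}^T$, it follows that
\[
Q(Y,Z)=\tfrac12\sum_{s,s'}\big[\Tr Y_{ss'}\Tr Z_{ss'}-\Tr(Y_{ss'}Z_{ss'})\big].
\]
Let $\bar Y$ be the antisymmetric $N\times N$ matrix $(\Tr Y_{ss'})$. Cauchy--Schwarz gives
\begin{equation}\label{eq:Qbil}
|Q(Y,Z)|\le\|\bar Y\|_2\|\bar Z\|_2+\|Y\|_2\|Z\|_2,\qquad\|\bar Z\|_2\le\sqrt{2m}\,\|Z\|_2 .
\end{equation}
Now let $W=uv^T-vu^T$. Partial traces do not increase the trace norm, so both $\bar W$ and $\sum_sW_{ss}$ have $\|\cdot\|_2$-norm at most $\frac12\|W\|_1=\|W\|_2$. Also $\frac12\Tr(X_jWX_jW)=(u^TX_jv)^2$, and $u^TX_jv$ is the $(a,b)$ entry of $\sum_sW_{ss}$. Hence $Q(W)\le\|W\|_2^2$.

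Split $Y=W+Z$, with $W$ the leading block of the normal form of $Y$, so that $\|W\|_2\le\|Y\|_2$ and $\|Z\|_2=d(Y)$. Then \eqref{eq:Qbil} gives
\[
Q(Y)\le\|W\|_2^2+2(\sqrt{2m}+1)\|W\|_2\|Z\|_2+(2m+1)\|Z\|_2^2,
\]
which implies the claim.
\end{proof}

\begin{proposition}[Fisher budget]\label{prop:fisher}
For every protocol of cost $t$ on $N$ copies and every $\theta$ with $\|\theta\|_2\le r$,
\[
\tr I(\theta)\le C_r^2\,m\big(\sqrt N+5\sqrt t\,\big)^2 .
\]
\end{proposition}

\begin{proof}
The expectations of $\tilde L_j$ and $\tilde L_j^2$ are preserved on average. Lemma~\ref{lem:ref} therefore gives
\[
\Var(b_j)=\Var_{\psi_0}(\tilde L_j)-\E\Var_{\psi_*}(\tilde L_j).
\]
Sum over $j$ and apply Lemma~\ref{lem:var} to both terms. With \eqref{eq:ledger} this gives
\[
\sum_j\Var(b_j)\le\E Q(G_*)-Q(G_0)+8mt=\sum_\ell\E Q(\Delta_\ell)+8mt .
\]
The equality holds because martingale increments are orthogonal for every fixed bilinear form, definite or not. By Lemma~\ref{lem:Q}, Minkowski's inequality and \eqref{eq:ledger},
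\[
\sum_\ell\E Q(\Delta_\ell)\le\big(\sqrt{mN}+(1+\sqrt{2m})\sqrt{2t}\,\big)^2\le m\big(\sqrt N+(2+\sqrt2)\sqrt t\,\big)^2 .
\]
Since $(2+\sqrt2)^2+8<25$, the proposition follows from \eqref{eq:score}.
\end{proof}

\begin{remark}\label{rem:exact}
At $\theta=0$, reading the occupations of each copy gives Fisher trace $mN$ \cite[Prop.~3.4]{Rub26a}. So the maximum over all free protocols is exactly $mN$, and cost $o(N)$ does not improve even the leading constant. Unrestricted measurements reach $(1-o(1))mN^2$ for fixed $N$ and growing $m$ \cite[Thm.~3.8]{Rub26b}.
\end{remark}

\section{The van Trees step and proof of Theorem~\ref{thm:main}}

We follow \cite[Sec.~6]{Rub26a}. Put $r=120\sqrt3\,\epsilon\le r_0$ and $a=r/\sqrt p$. Draw the coordinates of $\theta$ independently from the density $a^{-1}\cos^2(\pi u/(2a))$ on $[-a,a]$. Then $\|\theta\|_2\le r$, so $\rho_\theta\in\mathcal G_{0.9}$. The prior has Fisher trace $\pi^2p^2/r^2$.

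Run the protocol $99$ times independently. By Hoeffding's inequality, at least $50$ runs succeed except with probability $0.01$. In that event some output has $50$ outputs within distance $2\epsilon$, and any such output is within $3\epsilon$ of $\rho_\theta$. Select one, or an arbitrary output if there is none, and let $\rho_{\hat\theta}$ be a nearest state to it with $\hat\theta\in[-a,a]^p$. In the good event $T(\rho_{\hat\theta},\rho_\theta)\le6\epsilon$, so $\|\hat\theta-\theta\|_2\le r/5$ by (F2). The error never exceeds $2r$. Hence $\E\|\hat\theta-\theta\|_2^2\le0.08\,r^2$.

By Proposition~\ref{prop:fisher}, the $99$ runs have Fisher trace at most $\Phi=198\,m(\sqrt N+5\sqrt t)^2$ throughout the cube. The van Trees inequality \cite[Thm.~1]{GL95}, in the form proved in \cite[Lemma~6.2]{Rub26a}, gives
\[
\E\|\hat\theta-\theta\|_2^2\ge\frac{p^2}{\Phi+\pi^2p^2/r^2}.
\]
If $\Phi\le p^2/r^2$, the right side exceeds $0.09\,r^2$, a contradiction. So $\Phi>p^2/r^2\ge m^4/(43{,}200\,\epsilon^2)$, which is \eqref{eq:main}.\qed

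\section{Tightness on a promised class}\label{sec:tight}

We first estimate the one-body matrix $\gamma_{vu}=\Tr(\rho\,a_u^\dagger a_v)$, which satisfies $0\le\gamma\le I$. Adding empty modes if necessary, assume that $m\ge2$ is a power of two. Let $N=R^2$, where $R\ge m$ is also a power of two.

Let $E_1,\dots,E_{m^2}$ be the Hermitian matrices $|u\rangle\langle u|$, $|u\rangle\langle v|+|v\rangle\langle u|$ and $i|u\rangle\langle v|-i|v\rangle\langle u|$, with $u<v$. They satisfy $\|E_j\|_\op=1$ and $\|E_j\|_F^2=\|E_j\|_1\le2$, and for Hermitian $Y$,
\begin{equation}\label{eq:frame}
\|Y\|_F^2\le\sum_j\Tr(YE_j)^2\le2\|Y\|_F^2 .
\end{equation}
Put $\gamma_j=\Tr(\gamma E_j)\in[-1,1]$ and $\mathsf N(Y)=\sum_{s,u,v}Y_{uv}a_{u,s}^\dagger a_{v,s}$. In the state $\rho^{\otimes N}$, the operator $\mathsf N(Y)$ has mean $N\Tr(\gamma Y)$. Diagonalising $Y$ shows that it is a constant plus some $L_X$ with $\|X\|_F^2=N\|Y\|_F^2/2$. By \eqref{eq:wick}, its variance is at most $N\|Y\|_F^2/2$.

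The \emph{pointer measurement} uses $m^2$ registers with basis $|x\rangle$, $x\in\{0,\dots,R-1\}^{m^2}$. Prepare them with amplitudes $g(x)=\prod_j\sqrt{2/R}\,\sin(\pi x_j/R)$. Controlled on $x$, apply to the copies
\[
U_x=e^{i\mathsf N(H_x)},\qquad H_x=\frac1N\sum_jx_jE_j .
\]
Then Fourier transform and read each register. This measures the commuting cyclic shifts $S_j|x\rangle=|x-e_j\rangle$; let $\zeta_j$ be the observed eigenvalues. Choose $\hat\gamma_j\in[-1,1]$ to minimise $|e^{i\hat\gamma_j}-\zeta_j|$, and let $\hat\gamma$ be the Hermitian matrix with $\Tr(\hat\gamma E_j)=\hat\gamma_j$.

\begin{lemma}[accuracy]\label{lem:pointer}
For every Gaussian state, $\E\|\hat\gamma-\gamma\|_F^2\le300\,m^2/N$.
\end{lemma}

\begin{proof}
Let $\psi$ purify $\rho^{\otimes N}$. Since $g$ vanishes at both $x_j=0$ and $x_j=R$, the cyclic shift produces no boundary term, and
\begin{align*}
\E|\zeta_j-e^{i\gamma_j}|^2&=\sum_x\big\|g(x+e_j)U_{x+e_j}\psi-e^{i\gamma_j}g(x)U_x\psi\big\|^2\\
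&\le2\sum_x|g(x+e_j)-g(x)|^2+2\sum_xg(x)^2\big\|(U_{x+e_j}-e^{i\gamma_j}U_x)\psi\big\|^2 .
\end{align*}
The first term is at most $4\pi^2/N$.

For the second, fix $x$ and put $\mathcal E_H(Y)=\int_0^1e^{-iwH}Ye^{iwH}\,dw$. For $0\le y\le1$ and $H=H_{x+ye_j}$, Duhamel's formula gives
\[
\Big\|\frac d{dy}\,e^{-iy\gamma_j}U_{x+ye_j}\psi\Big\|^2=\big\|\big(N^{-1}\mathsf N(\mathcal E_H(E_j))-\gamma_j\big)\psi\big\|^2\le\frac1N+\Big(\Tr\big[(\mathcal E_{-H}(\gamma)-\gamma)E_j\big]\Big)^2 .
\]
The two terms bound the variance and the squared bias. Replacing $H$ by $H_x$ changes $\mathcal E_{-H}(\gamma)$ by at most $1/N$ in operator norm. The bias is therefore within $2/N$ of $\beta_j=\Tr[(\mathcal E_{-H_x}(\gamma)-\gamma)E_j]$. The eigenvalues of $\gamma$ differ by at most one, so
\[
\|\mathcal E_{-H_x}(\gamma)-\gamma\|_F\le\tfrac12\|[H_x,\gamma]\|_F\le\tfrac12\|H_x\|_F .
\]
Since $\|H_x\|_F^2\le2m^2/N$, \eqref{eq:frame} gives $\sum_j\beta_j^2\le m^2/N$. Integrating over $y$ and using $N\ge4$,
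\[
\sum_j\big\|(U_{x+e_j}-e^{i\gamma_j}U_x)\psi\big\|^2\le\sum_j\Big(\frac1N+2\beta_j^2+\frac8{N^2}\Big)\le\frac{5m^2}N .
\]
Altogether $\sum_j\E|\zeta_j-e^{i\gamma_j}|^2\le(4\pi^2+10)m^2/N<50m^2/N$. Finally,
\[
\sin(1)\,|\hat\gamma_j-\gamma_j|\le|e^{i\hat\gamma_j}-e^{i\gamma_j}|\le2|\zeta_j-e^{i\gamma_j}|,
\]
and $4/\sin^2(1)<6$. The lemma follows from \eqref{eq:frame}.
\end{proof}

Coupling every pointer to every copy directly would take $m^2N$ gates. We save a factor $m$ by using three known qubit circuits.
\begin{enumerate}
\item[(C1)] \emph{Antisymmetrisation} \cite{BKS18}. An increasing list of a known number of elements of $\{1,\dots,m\}$ can be mapped coherently to its normalised antisymmetrisation with $m\polylog m$ gates. A heralded preparation, which does not touch the list, succeeds with probability at least $1/2$.
\item[(C2)] \emph{Hamiltonian simulation} \cite[Lemma~48 and Cor.~62]{GSLW19}. Let $H$ be an $m\times m$ Hermitian matrix whose entries have $O(\log N)$ bits and modulus at most $2/m$. A fixed circuit with $O(\log(1/\eta))$ queries to the entries and $\polylog(N/\eta)$ other gates maps $|v\rangle|0\rangle$ to within $\eta$ of $(e^{iH}|v\rangle)|0\rangle$, phase included.
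\item[(C3)] \emph{Parallel lookup} \cite{BBG13}. A batch of $n$ coherent queries to a quantum register holding at most $n$ words of $O(\log n)$ bits can be answered with $n\polylog n$ gates in total.
\end{enumerate}

\begin{lemma}[circuit size]\label{lem:circuit}
The outcome law of the pointer measurement can be reproduced to total variation distance $0.01$ with $mN\polylog N$ even gates, each acting on at most four modes.
\end{lemma}

\begin{proof}
\emph{Encoding.} Represent a qubit by the states $|00\rangle,|11\rangle$ of two modes \cite{BK02}. A two-qubit gate is then an even gate on four modes. To encode the input, give each input mode $u$ an empty partner $u'$, and let $\xi$ be a Majorana of one further ancilla. Apply $\xi(a_{u'}+a_{u'}^\dagger)$ controlled on the occupation of $u$. The ordered product of these three-mode gates maps $\prod_{u\in S}a_u^\dagger|0\rangle$ to $\xi^{|S|}\prod_{u\in S}a_{u'}^\dagger a_u^\dagger|0\rangle$. The extra ancilla records only the total parity, which commutes with the input state. It remains to give a qubit circuit.

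\emph{First quantisation.} Measure the particle number of each copy. This commutes with every $U_x$, so it does not affect the law of the pointers. Replace the occupation string of each copy by the increasing list of its occupied modes. Sorting networks compute each of these two descriptions from the other with $m\polylog m$ gates, so the replacement can be made reversibly at that cost. Then apply (C1). Repeating each heralded preparation $O(\log N)$ times makes the total failure probability at most $0.001$. The input now consists of at most $mN$ particle registers of dimension $m$, and $U_x$ acts as $e^{iH_x}$ on each of them.

\emph{Coupling.} Each entry of $H_x$ is read from at most two pointer registers and has modulus at most $\sqrt2/R\le2/m$. Run (C2) on all particle registers in lockstep, with $\eta=1/(1000\,mN)$. Answer each round of queries by (C3), using the pointers as the table. This takes $mN\polylog N$ gates. The circuit is block diagonal in $x$ and has error at most $0.001$ in each block, hence also on superpositions.

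\emph{Pointers.} Preparing one pointer and Fourier transforming it takes $R\polylog R$ gates by generic state preparation, and $m^2R\le mN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Identify $\R^{2m}$ with $m/2$ copies of the quaternions. Let $J_1,J_2,J_3=J_1J_2$ be left multiplication by the imaginary units, with $J_1$ the complex structure that defines the operators $a_u$. The maps $\Gamma\mapsto J_l\Gamma J_l^T$ are commuting orthogonal involutions whose product is the identity. Let $\mathcal P_l$ be the projection onto the fixed space of the $l$th. Where the first involution is $-1$, the other two have opposite signs, so
\[
\Gamma=\mathcal P_1\Gamma+(1-\mathcal P_1)(\mathcal P_2\Gamma+\mathcal P_3\Gamma).
\]
The matrix $\mathcal P_1\Gamma$ is the number-conserving part of $\Gamma$. It is an affine function of $\gamma$ that multiplies Frobenius distances by $\sqrt8$. The same holds for $\mathcal P_2\Gamma$ and $\mathcal P_3\Gamma$ after a layer of two-mode Gaussian gates that conjugates $J_l$ to $J_1$.

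Three pointer measurements thus give an estimate with $\E\|\hat\Gamma-\Gamma\|_F^2=O(m^2/N)$, by Lemma~\ref{lem:pointer}. For a suitable $R=O(m/\delta)$, Markov's inequality gives error at most $\delta$ with probability $0.9$. Using the circuit of Lemma~\ref{lem:circuit} loses at most $0.03$ in probability.

On $\Gc$, project $\hat\Gamma$ in Frobenius norm onto the convex set of admissible covariance matrices; this does not increase the error. By \cite[Prop.~7.1]{Rub26a}, two states of $\Gc$ satisfy $\|\rho_\Gamma-\rho_{\Gamma'}\|_1\le\|\Gamma-\Gamma'\|_F/\sqrt{2c(2-c)}$. So $\delta=\sqrt c\,\epsilon$ suffices.
\end{proof}

\section{Measurements with Gaussian effects}\label{sec:effects}

One might hope to prove the case $t=0$ of Theorem~\ref{thm:main} using only the fact that a free protocol has Gaussian effects. This is impossible. The measurement below is a version of the highest-weight measurement of Keyl \cite{Key06}, adapted to fermions in \cite{Rub26b} and analysed on $\Gc$ in \cite[Thm.~2.3]{Rub26c}. We resolve its multiplicity spaces into Gaussian vectors, and bound its error on all Gaussian states by the method of Haah et al.\ \cite{HHJWY17}.

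\begin{theorem}\label{thm:effects}
For $m\ge2$ and $N\ge1$ there is a POVM on $mN$ modes, with every effect proportional to a pure Gaussian state, whose estimate satisfies
\[
\Pr[T(\hat\rho,\rho)>\epsilon]\le(N+1)^{m^2}e^{-N\epsilon^2}
\]
for every Gaussian $\rho$. In particular $N=O(m^2\log(m/\epsilon)/\epsilon^2)$ copies suffice.
\end{theorem}

\begin{proof}
\emph{The POVM.} The group $\mathrm{Spin}(2m)$ acts by $U_g^{\otimes N}$, and $\mathrm O(N)$ acts by Gaussian unitaries $\mathsf R_o$ that rotate the copy index. Howe duality \cite[Sec.~3.8]{How95} states that the multiplicity space of each irreducible representation of $\mathrm{Spin}(2m)$ in the Fock space is irreducible under $\mathrm O(N)$.

Label weights by the eigenvalues $\mathbf n=(n_1,\dots,n_m)$ of the operators $\sum_sa_{u,s}^\dagger a_{u,s}$; in standard coordinates the weight is $(N/2-n_u)_u$. Take as raising operators $\sum_sa_{u,s}^\dagger a_{v,s}$ and $\sum_sa_{u,s}a_{v,s}$, for $u<v$. The dominant weights are then those with $n_1\ge\dots\ge n_m\ge0$ and $n_1+n_2\le N$. Write the decomposition as $\bigoplus_{\mathbf n}V_{\mathbf n}\otimes W_{\mathbf n}$.

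Choose an orthonormal basis of $\C^N$ with $\bar f_s=f_{N+1-s}$, and put $b_{u,s}^\dagger=\sum_{s'}(f_s)_{s'}a_{u,s'}^\dagger$. The raising operators become $\sum_sb_{u,s}^\dagger b_{v,s}$ and $\sum_sb_{u,s}b_{v,N+1-s}$. For dominant $\mathbf n$, each of their terms annihilates the Slater determinant
\[
\Omega_{\mathbf n}=\prod_u\prod_{s\le n_u}b_{u,s}^\dagger|0\rangle .
\]
So $\Omega_{\mathbf n}\in V_{\mathbf n}\otimes W_{\mathbf n}$. The vectors $\varphi=U_g^{\otimes N}\mathsf R_o\Omega_{\mathbf n}$ are Gaussian, and by Schur's lemma the effects
\[
\dim V_{\mathbf n}\,\dim W_{\mathbf n}\,|\varphi\rangle\langle\varphi|\,dg\,do
\]
form a POVM, where $dg$ and $do$ are Haar probability measures. Output $\hat\rho=U_g\omega_{\mathbf n}U_g^\dagger$, where $\omega_{\mathbf n}$ is the diagonal product state with occupations $n_u/N$.

\emph{The error.} Put $h=\prod_u(n_u/N)^{n_u}(1-n_u/N)^{N-n_u}>0$, with $0^0=1$. This is the eigenvalue of $\omega_{\mathbf n}^{\otimes N}$ on the weight space of $\mathbf n$. Hence $h\dim W_{\mathbf n}\le1$ and $\hat\rho^{\otimes N}\varphi=h\varphi$.

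For any full-rank Gaussian state $\tau$, the norm of $\tau^{\otimes N}$ on $V_{\mathbf n}\otimes W_{\mathbf n}$ is at most $h$. To see this, rotate $\tau$ to a diagonal product state with occupations $y_u$. The eigenvalue at the weight $\mathbf k$ is $\prod_uy_u^{k_u}(1-y_u)^{N-k_u}$. Its logarithm is affine in $\mathbf k$, so it is largest at a Weyl image of $\mathbf n$. Such an image arises by permutations and flips $n_u\mapsto N-n_u$, and there the maximum over $y$ is $h$.

Let $F=\Tr(\sigma^{1/2}\rho\sigma^{1/2})^{1/2}$ be the fidelity of Gaussian states $\rho$ and $\sigma$. If both have full rank, the polar decomposition in the complexified spin group shows that $\sigma^{1/2}\rho\sigma^{1/2}=F^2\tau^2$ with $\tau$ a Gaussian state. So $(\sigma^{1/2}\rho\sigma^{1/2})^{\otimes N}$ has norm at most $F^{2N}h^2$ on $V_{\mathbf n}\otimes W_{\mathbf n}$. By continuity this holds for all Gaussian $\rho,\sigma$. Taking $\sigma=\hat\rho$ gives $\langle\varphi|\rho^{\otimes N}|\varphi\rangle\le F^{2N}h$.

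The outcome density is therefore at most $F^{2N}\dim V_{\mathbf n}$, and $T>\epsilon$ implies $F^2\le1-\epsilon^2$. There are at most $(N+1)^m$ values of $\mathbf n$. Weyl's formula expresses $\dim V_{\mathbf n}$ as a product of $m(m-1)$ factors, each at most $N+1$. Summing over $\mathbf n$ proves the bound.
\end{proof}

\begin{corollary}\label{cor:effects}
For infinitely many $n$ there is a POVM on $n$ modes, with every effect proportional to a pure Gaussian state, such that any protocol reproducing its outcome law to total variation distance $0.1$ on all Gaussian inputs has cost $\Omega(n/\log n)$.
\end{corollary}

\begin{proof}
Take $\epsilon=1/3600$ and choose $N=\Theta(m^2\log m)$ so that the failure probability in Theorem~\ref{thm:effects} is at most $0.1$. Put $n=mN$. A protocol as described succeeds with probability at least $0.8$, so Theorem~\ref{thm:main} gives $t=\Omega(m^3)$ for large $m$.
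\end{proof}

\section{A two-mode illustration}

For $m=N=2$ and $\theta=0$, the largest Fisher trace is $5$, and separable measurements reach only $4$ \cite[Sec.~8]{Rub26a}. By Remark~\ref{rem:exact}, the value $4$ is also the exact ceiling for free protocols, however they entangle the two copies. The hardware witness $4.12$ reported in \cite{Rub26a} therefore excludes a free-fermion detector as well as a separable one, under the assumptions on preparation and noise stated there.

Gaussian effects nevertheless attain $5$. In Section~\ref{sec:effects}, the sectors $\mathbf n=(0,0)$, $(2,0)$, $(1,0)$ and $(1,1)$ have dimensions $3$, $3$, $8$ and $2$. The score has squared length $\sum_u(2n_u-N)^2$, which equals $8$, $8$, $4$ and $0$ respectively. The Fisher trace is $(24+24+32)/16=5$. So four modes already carry a POVM of pure Gaussian states that no free protocol can approximate arbitrarily well.

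\section{Open questions}

\begin{question}
Do $\tilde O(m^3/\epsilon^2)$ four-mode gates suffice to learn all Gaussian states from $\tilde O(m^2/\epsilon^2)$ copies?
\end{question}
Near pure modes the Frobenius error does not control the trace distance uniformly in $m$ \cite[Prop.~7.4]{Rub26a}. The pointer widths would presumably have to be adapted to the occupations.

\begin{question}
How many gates are needed if matchgates are supplemented by qubit gates that violate parity?
\end{question}
Such gates can involve long Majorana strings, so Lemma~\ref{lem:step} does not apply to them.

\section{Discussion}

\paragraph{Relation to bosonic results.}
For bosons, Chen et al.\ \cite[Thm.~2]{CMF26} prove an $\Omega(m^3/\epsilon^2)$ bound for every POVM whose effects have non-negative Wigner functions, and hence for every POVM with Gaussian effects. Theorem~\ref{thm:effects} shows that the fermionic analogue of the latter statement is false. The cubic bound holds for fermionic linear optics because its outcomes arrive one mode at a time, and each changes the reference covariance by a matrix of rank two.

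\paragraph{Relation to resource theories.}
Fermionic Gaussian operations are defined sometimes by circuits \cite{LB26} and sometimes by requiring each branch to be Gaussian \cite{TRF26}. Corollary~\ref{cor:effects} separates the two notions by a nearly linear number of gates. It is a free-fermion counterpart of nonlocality without entanglement \cite{BDF99}, and of the gaps known for stabiliser operations \cite{HHG22,Kwo25}. Leone and Bittel \cite{LB26} obtain an extensive gate bound for state designs from the antiflatness of the output. No argument of that kind applies here, since the measurement of Section~\ref{sec:effects} leaves the reference in a pure Gaussian state. Proposition~\ref{prop:fisher} instead accounts for the non-Gaussianity consumed during the measurement.

\end{document}
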